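# Quasimonotone Variational Inequalities: Continuous Approximate Solutions and the Stable Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that approximate solutions of a parametric quasimonotone variational inequality in a reflexive Banach space can be chosen norm-continuously, at every accuracy. The constraint map is assumed locally bounded and Mosco continuous. The operators are bounded on bounded sets and, for instance, hemicontinuous, and their graphs vary upper semicontinuously, uniformly on bounded sets. Neither interior points nor Minty solutions are needed. Among hemicontinuous single-valued operators bounded on bounded sets, this selection property characterizes quasimonotonicity. For data in the unit ball of a Hilbert space, the selection can be made 1/2-Hölder with a constant depending only on the accuracy, and this exponent is optimal. In finite dimensions, for an upper semicontinuous quasimonotone operator with nonempty compact convex values on a compact convex set, exactly one connected component of the solution set survives all small perturbations.

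*Keywords:* Quasimonotone variational inequality, stability, continuous selection, Mosco convergence, essential component, quasiconvex programming

*Mathematics Subject Classification:* Primary 49J40; Secondary 49K40, 47H11, 54C65

## 1. Introduction

Let $D$ be a closed convex subset of a real reflexive Banach space $X$, and let $\Lambda$ and $U$ be metrizable spaces. Given $T:D\times\Lambda\to2^{X^*}$ and $K:U\to2^D$, we study the family of problems

$$(P_{\lambda,\mu})\qquad\text{find }x\in K(\mu)\text{ and }x^*\in T(x,\lambda)\text{ such that }\langle x^*,y-x\rangle\ge0\ \text{ for all }y\in K(\mu).$$

A stability theory for this family has two parts. Limits of solutions should be solutions, and it should be possible to follow a solution as the parameters move.

For quasimonotone operators, Ait Mansour and Aussel [2] treated the first part for star-solutions (those with $x^*\neq0$) on sets with nonempty interior. Aussel and Cotrina [4] later obtained stability results under sign-continuity assumptions. Much less is known about the second part. The lower semicontinuity theorem of [2] is finite-dimensional and requires all star-solutions to be strict, and the Hölder estimates of [1] require a strong form of quasimonotonicity. Some restriction is unavoidable: in [2, Example 4.6] the operator is constant, yet exact solutions cannot be chosen continuously. Conditions for exact continuous selections, mainly for monotone problems, are studied in [14].

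For monotone operators the classical remedy is to accept a small error and regularize [7, 19]. For pseudomonotone operators one can use the convexity of the solution set, for example through Cellina's approximation theorem [8]. Neither method applies to quasimonotone operators. The solution set may be disconnected, the regularized problem may have several solutions, and Minty solutions may not exist (Example 2.2).

We show that solutions can nevertheless be followed, and that quasimonotonicity is the exact condition for this.

- Approximate solutions of any accuracy admit a norm-continuous selection (Theorem 4.1). We assume that $K$ is locally bounded and Mosco continuous, that the operators are bounded on bounded sets and satisfy an existence condition, and that their graphs vary upper semicontinuously, uniformly on bounded sets.
- A hemicontinuous single-valued operator, bounded on bounded sets, has this property for all such constraint maps if and only if it is quasimonotone (Theorem 4.5).
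- In a Hilbert space, a single 1/2-Hölder map selects approximate solutions for all quasimonotone problems that have data in the unit ball and satisfy the existence condition. Its constant does not depend on the dimension (Theorem 4.7).
- In finite dimensions, for compact convex constraints and upper semicontinuous quasimonotone operators with nonempty compact convex values, the exact solution set has one and only one stable component (Theorem 4.9). This gives a necessary and sufficient condition for a solution to persist under all perturbations.

To our knowledge these results are new even for smooth quasimonotone maps in $\mathbb R^m$. The existence of at least one stable component of fixed points, and its relation to the index, go back to Kinoshita [17] and O'Neill [20]; see [12] for variational inequalities. The new point in the last item is uniqueness.

Section 2 fixes the notation. Section 3 develops our tool, a shrinking ball whose centre is steered by a uniquely determined contact point. Section 4 contains the main results, and Section 5 applies them to quasiconvex programming.

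## 2. Preliminaries

We write $\overline B(c,t)$ for a closed ball, $d_H$ for the Hausdorff distance, $\operatorname{gr}$ for a graph, $\operatorname{ri}$ for the relative interior and $P_K$ for the nearest point map onto $K$. A sequence $(K_n)$ *Mosco converges* to $K$ if every point of $K$ is a norm limit of points $y_n\in K_n$, and every weak limit of points $x_k\in K_{n_k}$ belongs to $K$.

An operator $T$ is *quasimonotone* if

$$\min\{\langle x^*,y-x\rangle,\ \langle y^*,x-y\rangle\}\le0\quad\text{for all }(x,x^*),(y,y^*)\in\operatorname{gr}T.$$

The solution set of the variational inequality defined by $T$ and $K$ is denoted by $S(T,K)$. A *Minty solution* is a point $x\in K$ with $\langle y^*,y-x\rangle\ge0$ for all $y\in K$ and $y^*\in T(y)$.

We call $T$ *solvable* on $D$ if $S(T,L)\ne\emptyset$ for every nonempty bounded closed convex $L\subset D$. This is a mild condition. By the existence theorem of Aussel and Hadjisavvas [5], a quasimonotone operator is solvable if, near each point, it contains an upper sign-continuous operator with nonempty convex weakly compact values. This covers hemicontinuous single-valued maps, and upper semicontinuous maps with such values.

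**Definition 2.1.** For $\varepsilon>0$, let

$$R_\varepsilon(T,K)=\{x\in K:\ \exists x^*\in T(x)\text{ with }\langle x^*,y-x\rangle\ge-\varepsilon\|y-x\|\ \ \forall y\in K\},$$

$$S_\varepsilon(T,K)=\{z\in K:\ \overline B(z,\varepsilon)\cap R_\varepsilon(T,K)\neq\emptyset\}.$$

The elements of $S_\varepsilon(T,K)$ are called *$\varepsilon$-solutions*.

Thus $z\in K$ is an $\varepsilon$-solution when $(z,0)$ lies within $\varepsilon$ of a point of the graph of $T+N_K$, where $N_K$ is the normal cone map. If $T=F$ is single-valued, bounded by $M$ and has modulus of continuity $\omega$, an $\varepsilon$-solution satisfies the usual gap estimate

$$\langle F(z),y-z\rangle\ge-(\omega(\varepsilon)+\varepsilon)\operatorname{diam}K-M\varepsilon\quad\text{for all }y\in K.$$

**Example 2.2.** a) The map $F(x)=(x-1)^2(x-2)$ is quasimonotone on $[0,3]$, with solution set $\{1,2\}$. The regularized map $F(x)+\eta x$ has three zeros for all small $\eta>0$.

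b) Quasimonotonicity is known not to guarantee Minty solutions (see [16]). For a smooth example in $\mathbb R^2=\mathbb C$, put $a_j=e^{2\pi ij/3}$ and $u_j=-e^{5\pi i/12}a_j$, with indices modulo 3. Let $F=\sum_j\varphi_ju_j$, where $\varphi_j\ge0$ is a bump function supported near $a_j$ and $\varphi_j(a_j)=1$. Since $\langle u_j,a_{j+1}-a_j\rangle<0$, the map $F$ is quasimonotone when the supports are small. But $\sum_j\langle u_j,a_j-x\rangle<0$ for every $x$, so there is no Minty solution on the unit disc.

We shall use three classical results.

- (Troyanski [21]) $X$ has an equivalent locally uniformly convex norm: $\|b_n\|\to\|a\|$ and $\|a+b_n\|\to2\|a\|$ imply $b_n\to a$. Such a norm is strictly convex. It also has the Kadec–Klee property: weak convergence and convergence of the norms imply norm convergence.
- (Dugundji [10]) A continuous map from a closed subset of a metrizable space into a convex subset of $X$ extends continuously to the whole space, with values in the same convex set.
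- (Minty [18]) A 1/2-Hölder map from a subset of a metric space into a closed ball of a Hilbert space extends to the whole space, with the same constant and values in the same ball. Passing to a quotient gives the same statement for pseudometric spaces.

An equivalent renorming changes $\varepsilon$ only by a constant factor. We therefore assume from now on that the norm is locally uniformly convex.

## 3. Contact points of shrinking balls

In this section $\varepsilon>0$ is fixed, $K$ is nonempty, bounded, closed and convex, and $T$ is quasimonotone and solvable on $K$.

We restrict the problem to a ball and record a solution only when the ball constraint has a large multiplier. Subproblems on balls are familiar from trust-region methods and from the ball-proximal method [13]. Here they serve a different purpose: such a solution is unique, however complicated the rest of the solution set may be.

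**Definition 3.1.** Let $c\in X$ and $t>0$. A point $x\in K$ is a *contact point* of $(c,t)$ if there are $x^*\in T(x)$, $\sigma\in[0,1/\varepsilon]$ and $u\in X^*$ with $\|u\|=1$ and $\langle u,c-x\rangle=\|c-x\|$, such that

$$\sigma\langle x^*,y-x\rangle\ge\langle u,y-x\rangle\quad\text{for all }y\in K,\tag{1}$$

$$\|c-x\|\ge t,\qquad\text{and }\sigma=0\text{ if }\|c-x\|>t.\tag{2}$$

Any unit functional $u$ with $\langle u,c-x\rangle=\|c-x\|$ satisfies

$$\langle u,y-x\rangle\ge\|c-x\|-\|c-y\|\quad\text{for all }y\in X,\tag{3}$$

and, by strict convexity,

$$\langle u,y-x\rangle>0\quad\text{if }y\ne x\text{ and }\|c-y\|\le\|c-x\|.\tag{4}$$

By (3), a contact point with $\sigma=0$ is the point of $K$ nearest to $c$.

**Lemma 3.2.**

*i) The pair $(c,t)$ has at most one contact point.*

*ii) If it has none, then $\operatorname{dist}(c,K)<t$ and $S(T,K\cap\overline B(c,t))\subset R_\varepsilon(T,K)$.*

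*iii) If $x$ is its contact point and $0<h<t$, then $x$ is also the contact point of $\big(c+h\frac{x-c}{\|x-c\|},\,t-h\big)$.*

**Proof.** i) Suppose that $x\ne x'$ are contact points, with $\|c-x'\|\le\|c-x\|$. By (1) and (4), $\sigma>0$ and $\langle x^*,x'-x\rangle>0$. By (2), both distances equal $t$. We may therefore exchange the two points and obtain $\langle x'^*,x-x'\rangle>0$, which contradicts quasimonotonicity.

ii) If $\operatorname{dist}(c,K)\ge t$, then $P_Kc$ is a contact point with $\sigma=0$. Hence $\operatorname{dist}(c,K)<t$, and the sum rule for normal cones applies to $K\cap\overline B(c,t)$. A solution $x$ on this set thus satisfies

$$\langle x^*,y-x\rangle\ge\alpha\langle u,y-x\rangle\quad\text{for all }y\in K,$$

where $x^*\in T(x)$, $u$ is a unit functional norming $c-x$, $\alpha\ge0$, and $\alpha=0$ unless $\|c-x\|=t$. If $\alpha\ge\varepsilon$, then $x$ is a contact point with $\sigma=1/\alpha$. So $\alpha<\varepsilon$ and $x\in R_\varepsilon(T,K)$.

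iii) The same $x^*$, $\sigma$ and $u$ can be used. □

Let $0<t'<t$. We call the step from $(c,t)$ to $(c',t')$ *short* if $\|c'-c\|\le t-t'\le\varepsilon$ and, whenever $(c',t')$ has a contact point $x'$ with an associated functional $u'$,

$$y\in\overline B(c,t),\quad\langle u',y-x'\rangle\le0\quad\Longrightarrow\quad\|y-x'\|<\varepsilon.\tag{5}$$

During a short step, a contact point can appear only near an approximate solution.

**Lemma 3.3.** *Suppose that the step from $(c,t)$ to $(c',t')$ is short, that $(c,t)$ has no contact point, and that $(c',t')$ has a contact point $x'$. Then $R_\varepsilon(T,K)$ meets $\overline B(x',\varepsilon)$.*

**Proof.** Put $L=K\cap\overline B(c,t)$. By Lemma 3.2 ii), $L$ is nonempty and it suffices to find a point of $S(T,L)$ in $\overline B(x',\varepsilon)$. Let $x'^*,\sigma',u'$ be associated with $x'$.

If $\sigma'=0$, then (1) and (5) give $L\subset\overline B(x',\varepsilon)$, and any point of $S(T,L)$ will do.

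If $\sigma'>0$, then $x'\in\overline B(c',t')\subset\overline B(c,t)$, so $x'\in L$. Let $(x,x^*)$ solve the problem on $L'=L\cap\overline B(x',\varepsilon)$. If $\|x-x'\|<\varepsilon$, then $x$ is a local, hence global, minimizer of the linear function $x^*$ on $L$.

Otherwise (5) gives $\langle u',x-x'\rangle>0$, and (1) gives $\langle x'^*,x-x'\rangle>0$. By quasimonotonicity, $\langle x^*,x'-x\rangle\le0$. Thus $x'$ also minimizes $x^*$ on $L'$. Since $L'$ is a neighbourhood of $x'$ in $L$, the minimum of $x^*$ on $L'$ equals its minimum on $L$. In both cases $x\in S(T,L)$. □

**Proposition 3.4.** *Let $(c_k,t_k)_{0\le k\le N}$ be a sequence joined by short steps, with $t_0>\sup_{y\in K}\|y-c_0\|$ and $t_N=\varepsilon$. Assume that whenever $k<N$ and $(c_k,t_k)$ has a contact point $x$,*

$$c_{k+1}=c_k+(t_k-t_{k+1})\frac{x-c_k}{\|x-c_k\|}.\tag{6}$$

*Then $R_\varepsilon(T,K)$ meets $\overline B(c_N,4\varepsilon)$.*

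**Proof.** If $(c_N,t_N)$ has no contact point, apply Lemma 3.2 ii). Otherwise let $k$ be the first index with a contact point, and call that point $x'$. By (2), $k\ge1$. By Lemma 3.3, $R_\varepsilon(T,K)$ meets $\overline B(x',\varepsilon)$.

By (6) and Lemma 3.2 iii), $x'$ remains the contact point for all $j\ge k$, and $\|c_j-x'\|-t_j$ is constant. If this constant is positive, then $x'=P_Kc_k$, and the constant equals

$$\operatorname{dist}(c_k,K)-t_k<t_{k-1}+\|c_k-c_{k-1}\|-t_k\le2\varepsilon.$$

Hence $\|c_N-x'\|\le3\varepsilon$. □

When there is no contact point, the centre may move in any direction. This freedom will allow us to make the whole construction continuous in the data.

## 4. Stability of the solution map

Subsections 4.1 and 4.2 concern approximate solutions, first qualitatively and then quantitatively. Subsection 4.3 concerns exact solutions.

### 4.1. Continuous selections

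Put $P=\Lambda\times U$. For $p=(\lambda,\mu)$, we write $S(p)$ and $S_\varepsilon(p)$ for the sets associated with $T(\cdot,\lambda)$ and $K(\mu)$.

**Theorem 4.1.** *Assume that*

*i) $K$ has nonempty closed convex values, each $\mu$ has a neighbourhood with bounded image under $K$, and $K(\mu_n)$ Mosco converges to $K(\mu)$ whenever $\mu_n\to\mu$;*

*ii) each $T(\cdot,\lambda)$ is quasimonotone and solvable on $D$, and is bounded on bounded sets;*

*iii) if $\lambda_n\to\lambda$, $(x_n)\subset D$ is bounded and $x_n^*\in T(x_n,\lambda_n)$, then*

$$\operatorname{dist}\big((x_n,x_n^*),\operatorname{gr}T(\cdot,\lambda)\big)\to0.$$

*Then, for every continuous $\varepsilon:P\to\,]0,\infty[$, there is a norm-continuous map $s:P\to X$ with $s(p)\in S_{\varepsilon(p)}(p)$ for all $p$.*

**Remark 4.2.** a) Condition iii) holds if $T$ does not depend on $\lambda$, or if it depends continuously on $\lambda$, uniformly on bounded sets. In finite dimensions it holds whenever $T$ is upper semicontinuous with compact values.

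b) Let $T$ be independent of $\lambda$, quasimonotone, and locally upper sign-continuous in the sense of [2, Definition 4.1]. By [5], the normalized operator $x\mapsto\{x^*/\|x^*\|:x^*\in T(x)\setminus\{0\}\}$ satisfies ii). The theorem then selects approximate star-solutions, with no bound on $T$.

Let $Q=P\times X\times\,]0,\infty[$. Let $\mathcal A$ be the set of those $q=(p,c,t)\in Q$ for which $(c,t)$ has a contact point relative to $T(\cdot,\lambda)$, $K(\mu)$ and $\varepsilon(p)$. Denote this point by $\xi(q)$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, if $(q_n)\subset\mathcal A$ converges in $Q$, then $(\xi(q_n))$ converges in norm.*

**Proof.** Let $q_n=(\lambda_n,\mu_n,c_n,t_n)\to(\lambda,\mu,c,t)$. Let $x_n=\xi(q_n)$, with associated $x_n^*,\sigma_n,u_n$, and put $w_n=\sigma_nx_n^*$. All these sequences are bounded. Approximating $y\in K(\mu)$ by points of $K(\mu_n)$ in (1), we get

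$$\liminf_n\langle w_n-u_n,y-x_n\rangle\ge0\quad\text{for all }y\in K(\mu).\tag{7}$$

By iii) and the quasimonotonicity of $T(\cdot,\lambda)$, there are numbers $\eta_n\to0$ such that

$$\min\{\langle w_j,x_k-x_j\rangle,\ \langle w_k,x_j-x_k\rangle\}\le\eta_j+\eta_k\quad\text{for all }j,k.\tag{8}$$

Consider two subsequences, possibly equal, with $x_j\rightharpoonup a$ and $x_k\rightharpoonup b$. We claim that the inequalities

$$\liminf_j\langle u_j,b-x_j\rangle>0\quad\text{and}\quad\liminf_k\langle u_k,a-x_k\rangle>0\tag{9}$$

cannot both hold. Suppose they do. Since $a,b\in K(\mu)$, (7) gives $\gamma>0$ with $\langle w_j,b-x_j\rangle>\gamma$ and $\langle w_k,a-x_k\rangle>\gamma$ for large $j$ and $k$. Refine the second subsequence so that $w_k\rightharpoonup w$. Fix a large $j$ with $|\langle w,x_j-a\rangle|<\gamma/2$ and $\eta_j<\gamma/4$. For large $k$ we then have $\langle w_j,x_k-x_j\rangle>\gamma$ and

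$$\langle w_k,x_j-x_k\rangle=\langle w_k,x_j-a\rangle+\langle w_k,a-x_k\rangle>\gamma/2.$$

This contradicts (8) and proves the claim.

Every subsequence has a further subsequence with $x_j\rightharpoonup a$ and $\|c_j-x_j\|\to\ell\ge\|c-a\|$. By (3),

$$\liminf_j\langle u_j,a-x_j\rangle\ge\ell-\|c-a\|.$$

Applying the claim with this subsequence in both roles gives $\ell=\|c-a\|$. By the Kadec–Klee property, $x_j\to a$. So $(x_n)$ is relatively compact in norm.

Finally, suppose that $x_j\to a$ and $x_k\to b\ne a$, where $t\le\|c-b\|\le\|c-a\|$. Every weak cluster point of $(u_j)$ is a unit functional norming $c-a$. Hence (4) gives the first inequality in (9). By (7), $\sigma_j>0$ for large $j$, so $\|c-a\|=t=\|c-b\|$. The second inequality in (9) now follows in the same way as the first, a contradiction. □

**Proof of Theorem 4.1.** By Lemma 4.3 and interlacing of sequences, $\xi$ extends continuously to the closure of $\mathcal A$ in $Q$. The extension satisfies $\|\xi(q)-c\|\ge t$. Dugundji's theorem gives a continuous map $V:Q\to\overline B(0,1)$ with

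$$V(q)=\frac{\xi(q)-c}{\|\xi(q)-c\|}\quad\text{for }q\in\mathcal A.$$

For $q=(p,c,t)$ and $0\le h<t$, put $q^h=(p,\,c+hV(q),\,t-h)$.

We first show that, for each $q\in Q$, the step from $\tilde q$ to $\tilde q^h$ is short for all $\tilde q$ near $q$ and all small $h>0$. Otherwise there are $q_n=(p_n,c_n,t_n)\to q$ and $h_n\downarrow0$ such that $q_n^{h_n}\in\mathcal A$ and (5) fails for some $u_n$ and $y_n$. Write $c_n'$ for the new centre, and put

$$a_n=c_n'-\xi(q_n^{h_n}),\qquad b_n=c_n'-y_n.$$

Then $\|a_n-b_n\|\ge\varepsilon(p_n)$, and

$$t_n-h_n\le\|a_n\|=\langle u_n,a_n\rangle\le\langle u_n,b_n\rangle\le\|b_n\|\le t_n+h_n.$$

By Lemma 4.3, $a_n$ converges to some $a$. The displayed inequalities give $\|b_n\|\to t=\|a\|$ and $\|a+b_n\|\to2t$. Local uniform convexity yields $b_n\to a$, a contradiction.

A partition of unity now provides a continuous $\delta:Q\to\,]0,\infty[$ such that $\delta(q)<t$ and the step from $q$ to $q^h$ is short for $0<h\le\delta(q)$. Another provides a continuous function $t_0(p)>\max\{\varepsilon(p),\sup_{y\in K(\mu)}\|y\|\}$. Define continuous maps $q_k(p)=(p,c_k(p),t_k(p))$ by

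$$q_0=(p,0,t_0(p)),\qquad q_{k+1}=q_k^{h_k},\qquad h_k=\min\{\delta(q_k),\,t_k-\varepsilon(p)\}.$$

Fix $p$. The radii are nonincreasing and at least $\varepsilon(p)$, and $\|c_{k+1}-c_k\|\le t_k-t_{k+1}$. Hence $q_k(p)$ converges in $Q$ and $h_k\to0$. Since $\delta$ is positive at the limit, $t_k-\varepsilon(p)<\delta(q_k)$ for some $k$.

This strict inequality persists on a neighbourhood of $p$. On that neighbourhood $t_{k+1}=\varepsilon$, and the sequence is constant from index $k+1$ on. Therefore $z(p)=\lim_kc_k(p)$ is continuous. By Proposition 3.4, $z(p)$ is within $4\varepsilon(p)$ of a point of $R_{\varepsilon(p)}(T(\cdot,\lambda),K(\mu))$.

Put $s(p)=P_{K(\mu)}z(p)$, so that $s(p)\in S_{8\varepsilon(p)}(p)$. If $p_n\to p$, the lower part of Mosco convergence gives $\limsup_n\|z(p_n)-s(p_n)\|\le\|z(p)-s(p)\|$. The upper part then gives $s(p_n)\rightharpoonup s(p)$, and the Kadec–Klee property gives norm convergence. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. □

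In finite dimensions we obtain the conclusion of Cellina's theorem, although the values of $S$ need not even be connected.

**Corollary 4.4.** *Let $\dim X<\infty$ and assume i). Let $T$ be upper semicontinuous with nonempty compact convex values, and quasimonotone in $x$. Then every open set $O\supset\operatorname{gr}S$ contains the graph of a continuous map $s$ with $s(\lambda,\mu)\in K(\mu)$.*

**Proof.** If $p_n\to p$, $\varepsilon_n\to0$ and $z_n\in S_{\varepsilon_n}(p_n)$, then $(z_n)$ is bounded and its cluster points lie in $S(p)$. So each $p$ admits $\varepsilon>0$ such that $\{p'\}\times S_\varepsilon(p')\subset O$ for all $p'$ near $p$. Combine these constants by a partition of unity and apply Theorem 4.1. □

We now prove the converse.

**Theorem 4.5.** *Let $F:D\to X^*$ be hemicontinuous and bounded on bounded sets. The following are equivalent:*

*a) $F$ is quasimonotone;*

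*b) for every metrizable $U$, every $K:U\to2^D$ satisfying i) and every $\varepsilon>0$, the map $\mu\mapsto S_\varepsilon(F,K(\mu))$ has a continuous selection.*

**Proof.** Theorem 4.1 gives a) ⇒ b). Suppose that a) fails. Then there are $x_0,x_1\in D$ such that the continuous function

$$g(\tau)=\langle F(x_\tau),x_1-x_0\rangle,\qquad x_\tau=(1-\tau)x_0+\tau x_1,$$

satisfies $g(0)>0>g(1)$. Choose $\gamma>0$ and $\eta\in\,]0,1/4[$ with $g>\gamma$ on $[0,2\eta]$ and $g<-\gamma$ on $[1-2\eta,1]$. Put $\ell=\|x_1-x_0\|$, take $\varepsilon<\min\{\gamma/\ell,\eta\ell\}$, and let $K(a,b)=[x_a,x_b]$ for $0\le a\le b\le1$.

Testing with $y=x_0$ shows that $R_\varepsilon(F,K(0,b))$ contains no $x_\tau$ with $0<\tau\le2\eta$. Hence $x_\eta\notin S_\varepsilon(F,K(0,b))$ for every $b$. A continuous selection $s$ has $s(0,0)=x_0$, so it must have $s(0,1)\in[x_0,x_\eta[$. The same argument, starting from $s(1,1)=x_1$, gives $s(0,1)\in\,]x_{1-\eta},x_1]$. This is impossible. □

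**Example 4.6.** In infinite dimensions, iii) cannot be replaced by joint norm continuity. In $\ell^2$, take $K=\overline B(0,3)$ and a compact, injective, positive linear operator $H$. Let $b:\,]0,1]\to\ell^2$ be continuous, with $\|b(\lambda)\|=2$ and $b(\lambda)\rightharpoonup b(0):=0$ as $\lambda\to0$. Define

$$F(x,\lambda)=\min\{1,\ \|x\|+\lambda,\ \|x-b(\lambda)\|\}\,\frac{H(x-b(\lambda))}{\|H(x-b(\lambda))\|},$$

with value $0$ at $x=b(\lambda)$. This map is bounded and jointly continuous. It is quasimonotone in $x$, being a nonnegative multiple of a monotone map.

Let $\varepsilon<1/6$. Testing with $y=b(\lambda)-F(x,\lambda)$ shows that no point of norm 3 belongs to $R_\varepsilon$. At the other points, membership means $\|F(x,\lambda)\|\le\varepsilon$. So every $\varepsilon$-solution has norm at most $2\varepsilon$ or at least $2-2\varepsilon$. Only the first case occurs at $\lambda=0$, and only the second at $\lambda=1$. Hence there is no continuous selection.

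### 4.2. Hölder selections

Let $X$ be a Hilbert space with closed unit ball $B$, and give $X\times X$ the maximum norm. Let $\mathcal P$ be the set of pairs $(T,K)$ such that $K\subset B$ is nonempty, closed and convex, and $T$ is a quasimonotone operator with $\operatorname{gr}T\subset B\times B$ that is solvable on $K$. We equip $\mathcal P$ with the pseudometric

$$d\big((T,K),(T',K')\big)=\max\{d_H(\operatorname{gr}T,\operatorname{gr}T'),\ d_H(K,K')\}.$$

**Theorem 4.7.** *For each $\varepsilon\in\,]0,1]$ there is a constant $M_\varepsilon$, independent of $X$, and a map $s:\mathcal P\to X$ such that, for all $\pi,\pi'\in\mathcal P$,*

$$s(\pi)\in S_\varepsilon(\pi)\qquad\text{and}\qquad\|s(\pi)-s(\pi')\|\le M_\varepsilon\,d(\pi,\pi')^{1/2}.$$

**Proof.** Let $c,c'\in2B$. Let $x$ be the contact point of $(c,t)$ for $\pi=(T,K)$, and $x'$ that of $(c',t)$ for $\pi'=(T',K')$. We first prove

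$$\|x-x'\|^2\le6\|c-c'\|+30\,d(\pi,\pi')/\varepsilon.\tag{10}$$

Take $r>d(\pi,\pi')$. Apply quasimonotonicity to $(x,x^*)$ and a point of $\operatorname{gr}T$ within $r$ of $(x',x'^*)$. This gives

$$\min\{\langle x^*,x'-x\rangle,\ \langle x'^*,x-x'\rangle\}\le3r.$$

After exchanging the two problems if necessary, we may assume that

$$\|c'-x'\|\le\|c-x\|\qquad\text{and}\qquad\sigma\langle x^*,x'-x\rangle\le3r/\varepsilon.$$

Indeed, if the distances are equal, this follows from the preceding inequality. If they differ, the larger one has $\sigma=0$. Using in (1) a point of $K$ within $r$ of $x'$, we obtain $\langle u,x'-x\rangle\le5r/\varepsilon$. Since $u=(c-x)/\|c-x\|$,

$$\|x-x'\|^2=\|c-x'\|^2-\|c-x\|^2+2\|c-x\|\langle u,x'-x\rangle\le6\|c-c'\|+30r/\varepsilon.$$

This proves (10).

Choose $N$ so that $h=(2-\varepsilon)/N$ satisfies $8h<\varepsilon^2$, and put $t_k=2-kh$. Consider the pairs $(\pi,c)\in\mathcal P\times2B$ for which $(c,t_k)$ has a contact point $x$. By (10) and $\|x-c\|\ge\varepsilon$, the map $(x-c)/\|x-c\|$ is 1/2-Hölder on this set, with a constant depending only on $\varepsilon$. Extend it by Minty's theorem to $V_k:\mathcal P\times2B\to B$, and define

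$$c_0=0,\qquad c_{k+1}=c_k+hV_k(\pi,c_k),\qquad z(\pi)=c_N.$$

The centres stay in $2B$. The steps are short, because a point $y$ as in the premise of (5) satisfies

$$\|y-x'\|^2\le\|y-c_{k+1}\|^2-\|x'-c_{k+1}\|^2\le(t_k+h)^2-(t_k-h)^2\le8h<\varepsilon^2.$$

By Proposition 3.4, $z(\pi)$ is within $4\varepsilon$ of a point of $R_\varepsilon(\pi)$. Moreover, $z$ has a modulus of continuity depending only on $\varepsilon$. So there is $\rho=\rho(\varepsilon)>0$ such that $\|z(\pi)-z(\pi')\|\le\varepsilon$ whenever $d(\pi,\pi')\le\rho$.

To recover the exponent 1/2, we use a standard approximation argument (compare [6]). Put $\rho'=\rho\varepsilon^2/16$ and take a maximal $\rho'$-separated subset of $\mathcal P$. On this subset $z$ is 1/2-Hölder with constant $\varepsilon/\sqrt{\rho'}=4/\sqrt\rho$, as one sees by treating distances below and above $\rho$ separately. Let $\tilde z:\mathcal P\to2B$ be a Minty extension of this restriction. Then $\|\tilde z-z\|\le2\varepsilon$, and hence

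$$s(\pi):=P_K\tilde z(\pi)\in S_{12\varepsilon}(\pi).$$

Projections are nonexpansive, and for $w\in2B$ their variational characterization gives $\|P_Kw-P_{K'}w\|^2\le6\,d_H(K,K')$ (see also [3]). So $s$ is 1/2-Hölder with constant $4/\sqrt\rho+\sqrt6$. It remains to replace $\varepsilon$ by $\varepsilon/12$. □

The proof gives a very large constant, and we do not know its optimal growth as $\varepsilon\to0$. The exponent, however, is optimal.

**Example 4.8.** Let $\varepsilon<1/10$ and let $T$ be the identity on the unit ball of $\mathbb R^{n+1}$. Denote by $\theta$ the Hamming distance on $\{-1,1\}^n$ divided by $n$, and put

$$a_\omega=\tfrac15\big(2,\omega/\sqrt n\big),\qquad K_\omega=\operatorname{conv}\{(1+\theta(\omega,\omega'))\,a_{\omega'}:\ \omega'\in\{-1,1\}^n\}.$$

Then $K_\omega\subset B$ and $d_H(K_\omega,K_{\omega'})\le\theta(\omega,\omega')$. We have $25\langle a_\omega,a_{\omega'}\rangle=5-2\theta(\omega,\omega')$, and $(1+\theta)(5-2\theta)\ge5$ on $[0,1]$. So $a_\omega$ solves the problem on $K_\omega$. By strong monotonicity, every $\varepsilon$-solution $s_\omega$ is within $2\varepsilon$ of $a_\omega$, whence $\|s_\omega-s_{-\omega}\|\ge2/5-4\varepsilon$.

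Enflo's inequality [11] states that, for a map from $\{-1,1\}^n$ into a Hilbert space, the mean squared length of the diagonals is at most $n$ times that of the edges. An $\alpha$-Hölder selection with constant $M$ therefore satisfies

$$(2/5-4\varepsilon)^2\le M^2n^{1-2\alpha}.$$

If $M$ is independent of the dimension, then $\alpha\le1/2$.

### 4.3. The stable component

Let $X=\mathbb R^m$. Call a pair $(T,K)$ *regular* if $K$ is nonempty, compact and convex, and $T:K\to2^{\mathbb R^m}$ has nonempty convex values and compact graph. For regular pairs we write $(T_n,K_n)\to(T,K)$ when

$$d_H(K_n,K)\to0\qquad\text{and}\qquad\sup_{w\in\operatorname{gr}T_n}\operatorname{dist}(w,\operatorname{gr}T)\to0.$$

A closed set $E\subset S(T,K)$ is *stable* if every such sequence admits $x_n\in S(T_n,K_n)$ with $\operatorname{dist}(x_n,E)\to0$. The operators $T_n$ are not required to be quasimonotone.

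**Theorem 4.9.** *Let $(T,K)$ be regular and $T$ quasimonotone. Then $S(T,K)$ has exactly one stable connected component $C(T,K)$. Moreover:*

*i) a singleton $\{x\}$ is stable if and only if $C(T,K)=\{x\}$;*

*ii) $C(T,K)$ contains all Minty solutions and, if $\operatorname{int}K\ne\emptyset$, all star-solutions;*

*iii) if $(T_n,K_n)\to(T,K)$ with $T_n$ quasimonotone, then every neighbourhood of $C(T,K)$ contains $C(T_n,K_n)$ for large $n$.*

We use the standard properties of the Brouwer degree [9] and the following form of Hopf's extension theorem (see [15, Chapter 5]). Let $G\subset\mathbb R^k$ be bounded, open and connected, and let $g:\overline G\to\mathbb R^k$ be continuous with no zero on $\operatorname{bd}G$. If its degree is 0, then $g$ can be modified inside $G$ to have no zero. If its degree is 1, it can be modified to vanish only at a prescribed point $b\in G$. For $k\ge2$, the second statement follows from the first by prescribing $x-b$ on a small ball. For $k=1$ both are elementary.

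**Proof.** *Step 1: an index for regular pairs.* Let $(T,K)$ be any regular pair and let $S=S(T,K)$, a compact set. Say that a continuous map $f:K\to K$ *descends at $x$* if $\langle x^*,f(x)-x\rangle<0$ for all $x^*\in T(x)$.

If $x\in K\setminus S$, the minimax theorem gives a constant map that descends at $x$, and hence near $x$. Combine these constants by a partition of unity into a map $y:K\setminus S\to K$. Then

$$f(x)=x+\min\{1,\operatorname{dist}(x,S)\}\,(y(x)-x),$$

extended by the identity on $S$, is continuous and descends off $S$. For a bounded open set $W$ with $S\cap\operatorname{bd}W=\emptyset$, put

$$\operatorname{ind}(T,K;W)=\deg(I-f\circ P_K,\,W,\,0).$$

By linear homotopy, $f$ may be replaced by any continuous self-map of $K$ that descends on $K\cap\operatorname{bd}W$. The index depends only on $S\cap W$. It thus defines an additive integer-valued function $\operatorname{ind}$ on the clopen subsets of $S$, with $\operatorname{ind}(S)=1$.

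Let $(T_n,K_n)\to(T,K)$. By compactness, $f_n=P_{K_n}\circ f\circ P_K$ descends for $T_n$ on $K_n\cap\operatorname{bd}W$ when $n$ is large. Also $f_n\circ P_{K_n}\to f\circ P_K$ uniformly on $\overline W$. Hence

$$\operatorname{ind}(T_n,K_n;W)=\operatorname{ind}(T,K;W)\quad\text{for large }n.\tag{11}$$

*Step 2: for quasimonotone $T$, the index is 0 or 1.* Split $S$ into disjoint clopen sets $Z_1,Z_2$, and choose disjoint bounded open sets $W_j\supset Z_j$. The regular pair $(T\times T,K\times K)$ has solution set $S\times S$, and $f\times f$ descends off this set. Its index on $W_1\times W_2$ is therefore $\operatorname{ind}(Z_1)\operatorname{ind}(Z_2)$.

Suppose that this product is nonzero. By (11), for small $\eta>0$ the operator

$$(x,y)\mapsto\big(T(x)+\eta(x-y)\big)\times\big(T(y)+\eta(y-x)\big)$$

has a solution $(x,y)\in W_1\times W_2$ on $K\times K$. Testing with $(y,y)$ and $(x,x)$, we find $x^*\in T(x)$ and $y^*\in T(y)$ with

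$$\langle x^*,y-x\rangle\ge\eta\|x-y\|^2>0,\qquad\langle y^*,x-y\rangle\ge\eta\|x-y\|^2>0.$$

This contradicts quasimonotonicity. So the two indices have product 0 and sum 1.

*Step 3: the component.* By Step 2 and additivity, the clopen sets of index 1 are nonempty and closed under finite intersections. Their intersection $C$ is therefore nonempty. Each clopen set or its complement has index 1, so for $a\in C$ the clopen sets containing $a$ are exactly those of index 1. In a compact metric space their intersection is the connected component of $a$. Thus $C$ is a component of $S$.

By compactness, every neighbourhood of $C$ contains an open set $W$ of index 1. Formula (11) shows that $C$ is stable. It also proves iii), with $C(T_n,K_n)$ defined by the same construction.

*Step 4: attainable points.* Call $a$ *attainable* if there are regular pairs $(T_n,K_n)\to(T,K)$ with $d_H(S(T_n,K_n),\{a\})\to0$. An attainable point belongs to every stable set, and in particular to $C$. To prove uniqueness and i), it suffices to find one attainable point, and two when $C$ is not a singleton.

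We may assume that the subspace $Y$ parallel to the affine hull of $K$ is nonzero. Fix $c\in\operatorname{ri}K$. Suppose that $a\in K$ satisfies

$$\langle y^*,y-a\rangle\ge0\quad\text{for all }y\in\operatorname{ri}K,\ y^*\in T(y).\tag{12}$$

Take $K_n=(1-n^{-2})K+n^{-2}c\subset\operatorname{ri}K$ and $T_n(x)=T(x)+(x-a)/n$. Testing any solution $x_n$ with $a+n^{-2}(c-a)$ gives $\|x_n-a\|^2/n=O(n^{-2})$. So $a$ is attainable.

Minty solutions satisfy (12). So does every solution $a$ whose associated $a^*$ is not in $Y^\perp$, because then $\langle a^*,y-a\rangle>0$ on $\operatorname{ri}K$. This proves ii).

If some $a\in S$ has $T(a)\cap Y^\perp=\emptyset$, the same holds at all nearby solutions, and they are all attainable. Then $a\in C$, and $a$ is not isolated in $C$ unless $C=\{a\}$. This case is settled.

*Step 5: the remaining case.* Suppose that $T(x)\cap Y^\perp\ne\emptyset$ for all $x\in S$. We show that every $a\in C$ is attainable.

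Fix $r>0$. The set $W=\{x:\operatorname{dist}(x,S)<r\}$ has finitely many components $W_0,\dots,W_l$, with $C\subset W_0$. The sets $G_j=W_j\cap\operatorname{ri}K$ are connected. Indeed, if two open balls of radius $r$ centred in $S$ meet, they both contain the midpoint of their centres, and so they meet in $\operatorname{ri}K$.

For small $\kappa>0$, the map $f_\kappa=(1-\kappa)f+\kappa c$ descends on $K\setminus W$ and takes values in $\operatorname{ri}K$. All zeros of $g=I-f_\kappa:K\to Y$ thus lie in $\bigcup_jG_j$. By reduction to the affine hull of $K$ and excision, the degree of $g$ on $G_j$ is $\operatorname{ind}(S\cap W_j)$. This is 1 for $j=0$ and 0 otherwise. Choose $b\in G_0$ with $\|b-a\|<r$. By Hopf's theorem, we can modify $g$ inside the sets $G_j$ into a continuous map $\tilde g:K\to Y$ whose only zero is $b$.

On $\{x\in K:\operatorname{dist}(x,S)\le2r\}$, a partition of unity gives a continuous map $v$ such that each $v(x)$ is a convex combination of elements of $T(y)\cap Y^\perp$ with $y\in S$ and $\|y-x\|<3r$. Put $\beta(x)=\min\{1,\operatorname{dist}(x,W)/r\}$ and

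$$T_r(x)=\beta(x)T(x)+(1-\beta(x))v(x)+\rho\tilde g(x),$$

where $\rho>0$ satisfies $\rho\max\|\tilde g\|\le r$. The middle term is taken to be zero where $\beta=1$. The pair $(T_r,K)$ is regular, and

$$T_r(x)\subset\operatorname{conv}T\big(K\cap\overline B(x,3r)\big)+\overline B(0,r).$$

Since $T$ is upper semicontinuous with convex values, $(T_r,K)\to(T,K)$ as $r\to0$.

Let $x\in K\setminus\bigcup_jG_j$. Then $\tilde g(x)=g(x)\ne0$, and either $\beta(x)=0$ or $f_\kappa$ descends for $T$ at $x$. Hence $\langle w,f_\kappa(x)-x\rangle\le-\rho\|g(x)\|^2<0$ for all $w\in T_r(x)$, and $x$ is not a solution. At a point $x\in G_j$ we have $\beta(x)=0$ and $x\in\operatorname{ri}K$, so $x$ is a solution exactly when $\tilde g(x)=0$. Therefore $S(T_r,K)=\{b\}$, and $a$ is attainable. □

**Corollary 4.10.** *A continuous map $F:D\to\mathbb R^m$ is quasimonotone if and only if $S(F,K)$ has exactly one stable component for every nonempty compact convex $K\subset D$.*

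**Proof.** One implication is Theorem 4.9. If $F$ is not quasimonotone, take $K=[x_0,x_1]$ as in the proof of Theorem 4.5. Both endpoints are isolated solutions. The constant map $x_j$ descends at all other points of $K$ near $x_j$, so each endpoint has index 1. By (11), both are stable. □

## 5. Application to quasiconvex programming

Consider the parametric problem

$$(Q_\mu)\qquad\text{minimize }f(x)\ \text{ subject to }x\in K(\mu),$$

where $f:X\to\mathbb R$ is continuous and semistrictly quasiconvex. The latter means that $f$ is quasiconvex and that $f(x)<f(y)$ implies $f<f(y)$ on $[x,y[$. For constraints $g_i(x)\le\mu^i$ given by finitely many functions of the same kind, Mosco continuity follows from [2, Proposition 3.3] when the feasible sets have nonempty interior.

Let $N_f(x)$ be the normal cone at $x$ to the sublevel set $\{f\le f(x)\}$. The next result selects points that nearly satisfy the normalized first-order condition. It needs no regularity assumption on $N_f$.

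**Theorem 5.1.** *Let $f$ be as above, let $K$ satisfy condition i) of Theorem 4.1, and let $\varepsilon\in\,]0,1]$. There is a continuous selection $s$ of $K$ such that each $s(\mu)$ is within $\varepsilon$ of a point $x\in K(\mu)$ with one of the following properties: either $x$ minimizes $f$ on $X$, or some $x^*\in N_f(x)$ with $\|x^*\|=1$ satisfies*

$$\langle x^*,y-x\rangle\ge-\varepsilon\|y-x\|\quad\text{for all }y\in K(\mu).$$

*If $X$ is a Hilbert space and all the sets $K(\mu)$ lie in its unit ball, one can also require*

$$\|s(\mu)-s(\mu')\|\le M_\varepsilon\,d_H(K(\mu),K(\mu'))^{1/2},$$

*with $M_\varepsilon$ independent of $f$ and $X$.*

**Proof.** Put $T(x)=\{0\}$ if $x$ minimizes $f$ on $X$, and $T(x)=\{x^*\in N_f(x):\|x^*\|=1\}$ otherwise. This operator is bounded. It is quasimonotone because $f(y)\le f(x)$ implies $\langle x^*,y-x\rangle\le0$ for all $x^*\in T(x)$.

To see that $T$ is solvable, let $L$ be nonempty, bounded, closed and convex. Being weakly lower semicontinuous, $f$ attains its minimum on $L$ at some point $x$. If $x$ is a global minimizer, then $x\in S(T,L)$. Otherwise $\{f<f(x)\}$ is a nonempty open convex set disjoint from $L$, and its closure is $\{f\le f(x)\}$ by semistrict quasiconvexity. A unit functional separating this set from $L$ belongs to $T(x)$ and shows that $x\in S(T,L)$.

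The conclusions follow from Theorem 4.1, and from Theorem 4.7 applied to the restriction of $T$ to the unit ball. □
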